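# Optimal Rate of Inner Polytope Estimation for Loadability Regions of Natural Gas Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A polytope inscribed in the loadability region of a gas network certifies every load profile it contains, and each of its vertices costs one optimization. Wu, Nie, Turitsyn and Blumsack introduced such certificates and quoted the volume error $n^{-2/(d-1)}$ for $n$ vertices and $d$ variable loads. This paper determines the best possible rate for every network that meets their convexity conditions: a tree with no split upstream of a merge, fixed flow directions, and common pressure limits. If the region is full-dimensional and is not a polytope, the least error has exact order $n^{-2/\kappa}(\log n)^{\mu-1}$, with constants depending on the network. The integers $\kappa$ and $\mu$ describe the curved ridges of the region. For passive radial networks without fixed loads or supply limits, they can be read from the graph. A balanced binary feeder, for example, has rate $n^{-2/\log_2 d}$. The theorem holds for all convex bodies that are linear images of compact sets defined by finitely many convex quadratic inequalities, polytopes excepted.**

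***Index Terms*—Natural gas system, loadability region, inner polytope sequence, best approximation, lower bound**

## I. INTRODUCTION

Operators of gas and power systems need a compact description of the deliveries that a gas network can sustain. Wu, Nie, Turitsyn and Blumsack [1] proved that these deliveries form a convex set under three conditions. They then built increasing inner polytopes by maximizing linear objectives over this set. The efficiency of any such scheme is limited by the least volume that an inner polytope with $n$ vertices must miss.

In dimension $d$ this volume is $O(n^{-2/(d-1)})$ for every convex body [2]. For a $C^2$ boundary, Böröczky [3] identified the leading coefficient in terms of the affine surface area, and [1, Eq. (17)] invokes that result. A survey is given in [4], and recent progress for the ball appears in [5]. However, a loadability region generally has corners. Each of its pressure constraints may also involve only a few sums of loads. The affine surface area is then zero, and the smooth theory does not identify a rate.

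The closest earlier result that we know for such bodies is due to Besau, Gusakova and Thäle [6, Cor. 1.2]. Consider a product of Euclidean balls in which $\mu$ factors have the largest dimension $\kappa+1$. They showed that the hull of $N$ uniform random points has on average $\Theta(N^{\kappa/(\kappa+2)}\log^{\mu-1}N)$ vertices and misses volume $\Theta(N^{-2/(\kappa+2)}\log^{\mu-1}N)$. In terms of the number $n$ of vertices, this gives the upper bound $n^{-2/\kappa}(\log n)^{(\mu-1)(1+2/\kappa)}$. It gives no lower bound for well-chosen vertices. Nor does it cover general gas networks, whose constraints share variables and may touch tangentially.

This paper makes three contributions.

1. It proves matching bounds of order $n^{-2/\kappa}(\log n)^{\mu-1}$ for all full-dimensional, non-polytopal loadability regions under the conditions of [1]. No genericity is assumed. Even for products of balls, this lowers the logarithmic power implied by [6] when $\mu\ge2$.
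2. It computes $\kappa$ and $\mu$ for passive radial networks without fixed loads or supply limits, and lists all rates that occur with $d$ loads.
3. It gives networks in which volume error $\varepsilon$ takes $\Theta(1/\varepsilon)$ vertices, while a uniform load margin $\varepsilon$ takes $\Omega(\varepsilon^{-d/4})$. Thus the rate cannot be obtained through Hausdorff approximation.

Section II sets up the model. Section III states the main theorem, whose proof is completed in Appendix A. Section IV relates the rate to the network graph, Section V gives examples, and Section VI concludes.

## II. NATURAL GAS SYSTEM MODEL

### A. Flow Equations and Loadability Region

Each directed branch $e=(u,v)$ carries a flow $\psi_e\ge0$, and each node has a squared pressure $P_v$. The steady state satisfies

$$
\begin{aligned}
&P_u-P_v=r_e\psi_e^2 &&\text{on a pipe},\\
&P_u\le P_v\le \alpha_eP_u &&\text{on an ideal compressor},\\
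&P_{\min}\le P_v\le P_{\max} &&\text{at every node},\\
&\text{outflow}(v)-\text{inflow}(v)=s_v-x_v &&\text{at every node}.
\end{aligned}\tag{1}
$$

Here $r_e>0$, $\alpha_e\ge1$ and $0\le P_{\min}<P_{\max}$. The supply $s_v$ may be chosen in a given compact interval, which is a single point for a junction or a fixed load. At $d$ designated nodes $x_v\ge0$ is a variable load, and elsewhere $x_v=0$. The *loadability region* $\mathcal L\subset\mathbb R^d$ consists of the $x$ for which (1) is solvable.

We keep the three conditions of [1].

1. The network is a tree, and no node upstream of a merging node splits.
2. The flow directions are fixed.
3. All nodes have the same pressure limits.

Choose as the *hub* a merging node with no merging node downstream, or the source if nothing merges. Nodes upstream of the hub have one outgoing branch, and nodes downstream have one incoming branch. By connectivity there are no other nodes.

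### B. Elimination of Pressures

A *quadratic shadow* is a linear image of a compact set defined by finitely many convex polynomial inequalities of degree at most two.

**Lemma 1.** *Under Conditions 1–3, $\mathcal L$ is a quadratic shadow.*

*Proof of Lemma 1:* Put $T_e(P)=P-r_e\psi_e^2$ for a pipe and $T_e(P)=\alpha_eP$ for a compressor. For a directed path $\gamma$, let $T_\gamma(\psi)$ result from applying its maps in order to $P_{\max}$. This is a concave quadratic function of $\psi$. Let $U_v$ be the minimum of $T_\gamma$ over paths ending at $v$, including the trivial path. We claim that admissible pressures exist exactly when

$$U_v\ge P_{\min}\quad\text{for all }v.\tag{2}$$

Necessity holds because (1) implies $P_v\le U_v$. For sufficiency, set $P=U$ at the hub and downstream. A downstream branch has $U_v=\min(P_{\max},T_e(U_u))$, so it satisfies (1). Now move upstream from the hub. Set $P_u=P_v+r_e\psi_e^2$ across a pipe and $P_u=\min(P_v,U_u)$ across a compressor. Since $P_v\le U_v\le T_e(U_u)$, each step satisfies the branch constraint and preserves $P_{\min}\le P\le U$.

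Hence the feasible $(\psi,s,x)$ are described by (2) and linear constraints. They are bounded because the supplies are bounded and the graph is a tree. ∎

Pressure elimination for passive networks appears in [7]. Lemma 1 sharpens the convexity theorem of [1] into the form needed below.

## III. OPTIMAL RATE OF INNER ESTIMATION

### A. Error and Ridges

A *convex body* is a compact convex set with nonempty interior. We write $|K|$ for volume and $B$ for the unit ball. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. Define

$$E_n(K):=\inf\{|K\setminus\mathcal P| : \mathcal P\text{ is the hull of at most }n\text{ points of }K\}.$$

Let $\kappa,\mu\ge1$. We say that $K$ has a *$(\kappa,\mu)$-ridge* if, in suitable affine coordinates $(\xi_1,t_1,\dots,\xi_\mu,t_\mu,w)$ with $\xi_i\in\mathbb R^\kappa$ and $t_i\in\mathbb R$, it coincides near the origin with

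$$\{t_i\ge\varphi_i(\xi_i),\ i=1,\dots,\mu\}.\tag{3}$$

Here each $\varphi_i$ is $C^2$, vanishes at $0$, and has positive definite Hessian. The *type* of $K$ is the lexicographically largest such pair. Necessarily $\mu(\kappa+1)\le d$.

The logarithms below come from the elementary estimate

$$\big|\{\delta\in[0,1]^m:\delta_1\cdots\delta_m\le s\}\big|\asymp s\log^{m-1}(1/s),\qquad 0<s\le\tfrac12.\tag{4}$$

### B. Lower Bound and Product Construction

**Lemma 2.** *If a convex body $K$ has a $(\kappa,\mu)$-ridge, then $E_n(K)\ge c\,n^{-2/\kappa}\log^{\mu-1}n$ for $n\ge2$.*

*Proof of Lemma 2:* Put $\delta_i=t_i-\varphi_i(\xi_i)$. The coordinates $(\xi,\delta,w)$ preserve volume. Consider points $x$ in a small fixed box in these coordinates, with all $\delta_i>0$. Let $\ell_i$ be the affine function giving the height above the tangent plane of $\varphi_i$ at $\xi_i(x)$. Then $\ell_i(x)=\delta_i$, and

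$$\ell_i(y)\ge c\|\xi_i(y)-\xi_i(x)\|^2\quad\text{for all }y\in K.\tag{5}$$

For $y$ near the origin this is Taylor's theorem. For other $y$, first contract $y$ by a fixed ratio toward the point with coordinates $(\xi(x),0,w(x))$, where $\ell_i$ vanishes.

Suppose $x$ lies in a polytope $\mathcal P\subset K$ with at most $n$ vertices. The affine function $\sum_i\ell_i/\delta_i$ equals $\mu$ at $x$, so it is at most $\mu$ at some vertex $y$. By (5), $\|\xi_i(y)-\xi_i(x)\|\le C\sqrt{\delta_i}$ for every $i$.

For fixed $(\delta,w)$, the values of $\xi$ covered by $\mathcal P$ therefore have measure at most $Cn\prod_i\delta_i^{\kappa/2}$. At least half of them are missed when $\prod_i\delta_i\le cn^{-2/\kappa}$. Integrating over $(\delta,w)$ with (4) gives the claim. ∎

A *$(\kappa,\mu)$-cell* is an invertible affine image of $D_1\times\dots\times D_m\times\Pi$, where $0\le m\le\mu$, the $D_i\subset\mathbb R^{\kappa+1}$ are arbitrary convex bodies, and $\Pi$ is a parallelepiped, possibly a point.

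The next proof combines the nearest-point construction of [2] with the following fact [8]: for every $k$ and $n$, some $n$ points of $[0,1]^k$ meet every axis-parallel box in the cube of volume at least $C_k/n$. This lets the same vertices serve all shapes of cap at once.

**Lemma 3.** *Every $(\kappa,\mu)$-cell $Q\subset\mathbb R^d$ satisfies*

$$E_n(Q)\le C|Q|\,(n+1)^{-2/\kappa}\log^{\mu-1}(n+2),\qquad n\ge0,$$

*where $C$ depends only on $d,\kappa,\mu$.*

*Proof of Lemma 3:* The factor $\Pi$ multiplies the number of vertices by at most $2^d$, so we omit it and assume that $m\ge1$ and $n$ is large. By John's theorem [9], we may assume $B\subset D_i\subset(\kappa+1)B$.

Let $g$ be a Lipschitz map from $[0,1]^\kappa$ onto the sphere of radius $\kappa+2$, and let $\pi_i$ be the nearest-point map onto $D_i$. Take $n$ points $u=(u_1,\dots,u_m)\in[0,1]^{\kappa m}$ as in [8]. Let $\mathcal P$ be the hull of the points $(\pi_1g(u_1),\dots,\pi_mg(u_m))$.

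We claim that $z\in\mathcal P$ whenever $z_i\in(1-\delta_i)D_i$ and $\prod_i\delta_i^{\kappa/2}\ge C/n$. Fix unit vectors $e_i$, and let $y_i$ maximize $e_i\cdot y$ over $D_i$. The point $y_i+\lambda_ie_i$ lies on the sphere for some $\lambda_i\ge1$. By the box property, one of the chosen $u$ satisfies

$$g(u_i)=y_i+\lambda_ie_i+b_i,\qquad\|b_i\|\le\sqrt{\delta_i}\quad\text{for all }i.$$

Put $v_i=\pi_ig(u_i)$. The projection inequality $(g(u_i)-v_i)\cdot(y_i-v_i)\le0$ gives

$$\lambda_i\,e_i\cdot(y_i-v_i)\le\|b_i\|\|y_i-v_i\|-\|y_i-v_i\|^2\le\delta_i.$$

Also $e_i\cdot(y_i-z_i)\ge\delta_i\,e_i\cdot y_i\ge\delta_i$. Hence $e_i\cdot v_i\ge e_i\cdot z_i$ for all $i$, and no hyperplane separates $z$ from $\mathcal P$.

For a uniform point of the product, the largest admissible $\delta_i$ are independent and have densities at most $\kappa+1$. Now apply (4). ∎

### C. Exact Order

**Theorem 1.** *Let the convex body $K$ be a quadratic shadow that is not a polytope. Then $K$ has a type $(\kappa,\mu)$, and*

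$$E_n(K)\asymp n^{-2/\kappa}(\log n)^{\mu-1},\qquad n\ge2,\tag{6}$$

*with constants depending on $K$.*

The lower bound is Lemma 2. For the upper bound, Appendix A covers $K$, up to a null set, by cells $Q\subset K$ with $\sum|Q|^{\kappa/(\kappa+2)}<\infty$.

**Corollary 1.** *Under Conditions 1–3, suppose $\mathcal L$ has nonempty interior and is not a polytope. Then (6) holds for $\mathcal L$. The order is attained by a monotone inner polytope sequence whose $n$-th member has at most $n$ vertices, each the unique maximizer of a linear objective over $\mathcal L$.*

*Proof of Corollary 1:* Apply Lemma 1 and Theorem 1. Each vertex is a convex combination of at most $d+1$ extreme points, and extreme points are limits of exposed points [9]. So the order is attained with exposed vertices. For monotonicity, take the hull of such polytopes with budgets $1,2,4,\dots,2^i$, where $i$ is largest with $2^{i+1}-1\le n$. ∎

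## IV. RATE AND NETWORK TOPOLOGY

### A. Depth of a Network

For a sink $\ell$, let $\mathcal G_\ell$ consist of $\ell$ and all nodes upstream of it. A node of $\mathcal G_\ell$ is a *tap* if it carries a variable load or feeds one through a branch outside $\mathcal G_\ell$. The *depth* of the network is the largest number of taps of any $\mathcal G_\ell$.

For a ridge (3), let $\Lambda_i$ be the span of the linear parts of the coordinates $(\xi_i,t_i)$. These $\mu$ spaces are independent and have dimension $\kappa+1$.

**Lemma 4.** *Suppose $K$ is a finite intersection of closed convex sets, the $j$-th of which depends only on the linear forms in a space $V_j$. Then each $\Lambda_i$ lies in some $V_j$.*

*Proof of Lemma 4:* Consider the sheet of $\partial K$ where only the $i$-th inequality of (3) is tight. The boundaries of the given sets cover it, so one of them contains an open piece of it. The normals on that piece belong to $V_j$ and span $\Lambda_i$. ∎

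**Corollary 2.** *In Corollary 1, suppose all supplies downstream of the hub are fixed. If the network has depth $H$, then $\kappa\le H-1$.*

*Proof of Corollary 2:* Replace the branches leaving $\mathcal G_\ell$ by their total withdrawals. The profiles feasible for $\mathcal G_\ell$ form a closed convex set that depends on at most $H$ sums of variable loads.

Suppose $x\ge0$ is feasible for every $\mathcal G_\ell$. Among the corresponding supply vectors, choose one with the largest value of $U$ at the hub. The downstream flows depend only on $x$, and the downstream values $U_v$ are nondecreasing in the hub value. So (2) holds throughout the network. Thus $\mathcal L$ is the intersection of these sets with the half-spaces $x_v\ge0$, and Lemma 4 applies. ∎

### B. Passive Radial Networks

Here a *passive radial network* has only pipes, no fixed loads, and one source whose supply is never limiting. Variable loads sit at all sinks and possibly at other non-source nodes. A *feeder* is the network formed by one pipe out of the source and everything downstream of it.

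**Corollary 3.** *Suppose the largest feeder depth of a passive radial network is $H\ge2$, and exactly $m$ feeders attain it. Then, for all positive resistances,*

$$E_n(\mathcal L)\asymp n^{-2/(H-1)}(\log n)^{m-1}.$$

*Proof of Corollary 3:* The region is given by $x\ge0$ and one inequality for each sink,

$$f_\ell(x):=\sum_{e\text{ on the path to }\ell}r_e\psi_e(x)^2\le P_{\max}-P_{\min}.$$

The flows on this path span a space $V_\ell$ whose dimension is the number of taps on the path within its feeder.

Choose a sink with $H$ taps in each of the $m$ deepest feeders. Give these sinks load $1$, and give all other loads a small positive value. Rescale each of these feeders until its chosen inequality is tight. All other inequalities are then strict, so we have an $(H-1,m)$-ridge.

Conversely, Lemma 4 gives $\kappa\le H-1$. If equality holds, each $\Lambda_i$ equals some $V_\ell$ of dimension $H$. It therefore contains the total flow into a deepest feeder. Since the $\Lambda_i$ are independent, these feeders are distinct, and $\mu\le m$. ∎

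## V. EXAMPLES

### A. All Possible Rates

Let $\mu(\kappa+1)\le d$. Attach to one source $\mu$ chains with $\kappa+1$ loads each, and give every remaining load its own pipe from the source. By the proof of Corollary 3, the type is $(\kappa,\mu)$. So the pairs occurring in Corollary 1 are exactly the positive integers with $\mu(\kappa+1)\le d$.

### B. Balanced Binary Feeder

Let one pipe feed a complete binary tree with loads at its $d=2^k$ sinks, where $k\ge1$. The depth is $k+1$, so

$$E_n(\mathcal L)\asymp n^{-2/\log_2d}.$$

For $16$ loads, volume error $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ vertices. The smooth rate would call for $\varepsilon^{-7.5}$.

### C. Volume Versus Load Margin

Let one pipe feed $m\ge2$ lateral pipes, each of which forks into two pipes with loads $x_i$ and $y_i$. Then $d=2m$ and the depth is $3$, so $E_n(\mathcal L)\asymp1/n$ for every $m$. In contrast,

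$$(1-\varepsilon)\mathcal L\subset\mathcal P\subset\mathcal L\quad\Longrightarrow\quad\mathcal P\text{ has at least }c\,\varepsilon^{-d/4}\text{ vertices}\tag{7}$$

when $r_e=1$ and $P_{\max}-P_{\min}=1$.

To see this, put $q_i=x_i+y_i$ and $f_i=(\sum_jq_j)^2+q_i^2+x_i^2$. The form $\frac1m\sum_if_i$ defines a Euclidean norm whose unit ball contains $\mathcal L$. The points with $f_i=1$ and $0<y_i<x_i$ for all $i$ are feasible and have norm one. They form a nonempty $m$-dimensional manifold parametrized by $q$. For each such point $z$, some vertex $v$ has $\langle z,v\rangle\ge1-\varepsilon$, and hence lies within $\sqrt{2\varepsilon}$ of $z$. This proves (7).

## VI. CONCLUSION

This paper determines the optimal order of inner polytope estimation under the conditions of [1]. The lower bound applies to Algorithm 1 of [1] and to every other way of choosing vertices. The upper bound shows that suitable objectives exist, but we do not claim that Algorithm 1 selects them.

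The results are asymptotic for a fixed network, and they count vertices rather than facets. The gain comes from branching. In the Belgian experiments of [1] the depth equals the number of variable loads, so Corollary 2 promises no gain there.

## APPENDIX A: PROOF OF THEOREM 1

We use four published facts.

- **(F1)** A convex body in $\mathbb R^k$ has an affine image between $B$ and $kB$. An origin-symmetric one has a linear image between $B$ and $\sqrt kB$ (John; see [9]).
- **(F2)** For a convex body $D\subset RB\subset\mathbb R^h$ and $0<\delta\le1$, some polytope with at most $C_{h,R}\,\delta^{-(h-1)/2}$ facets lies between $D$ and $D+\delta B$ [10].
- **(F3)** Semialgebraic sets are closed under first-order definitions, and are $C^2$ manifolds outside a subset of smaller dimension. A relatively nowhere dense semialgebraic subset has smaller dimension. A positive semialgebraic function of $\theta>0$ exceeds some power $\theta^L$ near $0$ [11].
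- **(F4)** A compact semialgebraic set of dimension $k$ is covered by finitely many images of $(0,1)^k$ under $C^2$ maps with bounded derivatives of orders one and two (Yomdin–Gromov; see [12]).

A *cylinder of rank at most $h$* is a closed convex set invariant under translation by a subspace of codimension at most $h$. For a parallelepiped $R$, we write $2R$ for its dilation about its center.

### A. Boundary Structure

**Lemma 5.** *Let the convex body $K\subset\mathbb R^d$ be a quadratic shadow. There are finitely many linear surjections $A_j:\mathbb R^d\to\mathbb R^{h_j}$ and nonempty, relatively open, semialgebraic sets $\Gamma_j\subset\partial K$ with dense union, such that the following holds for $K_j=A_jK$ and $C_j=A_j^{-1}(K_j)$.*

1. *Near each $x\in\Gamma_j$, $K$ coincides with $C_j$. If $h_j\ge2$, then $\partial K_j$ is $C^2$ and positively curved near $A_jx$.*
2. *$K=\bigcap_jC_j$.*

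*Proof of Lemma 5:* Let $K$ be the image of $\{f_i\le0\text{ for all }i\}$. Take a face of the latter set and a relative interior point of that face. Each $f_i$ that vanishes at this point vanishes on the face. A convex quadratic that is constant on a segment is invariant under all translations in that direction. So the direction space of the face is the intersection of the invariance spaces of these $f_i$. Exposed faces of $K$ are images of such faces, and therefore have only finitely many direction spaces.

Let $\Gamma$ be the set where $\partial K$ is $C^2$ and the Gauss map has locally constant rank. It is semialgebraic, open and dense by (F3). On $\Gamma$, the level sets of the Gauss map are pieces of exposed faces. By the constant rank theorem, the kernel $W(x)$ of its differential is the direction space of the face through $x$. This kernel is continuous and takes finitely many values $W_j$, so it is locally constant.

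Put $\Gamma_j=\{W(x)=W_j\}$, and let $A_j$ have kernel $W_j$. Near $x\in\Gamma_j$, the space $W_j$ is tangent to the boundary everywhere. Hence $K$ is locally of the form $\{t\ge\varphi(\xi)\}$, where $(\xi,t)$ are coordinates of $A_jx$ and $\varphi$ has positive definite Hessian. Since $K$ lies above its tangent planes, $K_j$ has the same local description.

Finally, $K$ is the intersection of its tangent half-spaces at the dense set $\Gamma$, and each of them contains some $C_j$. ∎

Now let $K$ be as in Theorem 1, and put $h=\max h_j$. Then $h\ge2$, since otherwise $K$ is a polytope. So $K$ has a type $(\kappa,\mu)$. Every sheet of a ridge meets $\Gamma$, which gives $\kappa=h-1$. Normalize so that $0\in\operatorname{int}K$ and $K\subset B$, and put

$$p=\frac{\kappa}{\kappa+2},\qquad\text{so that}\qquad\frac\kappa2(1-p)=p.\tag{8}$$

Call an index set $I$ *free* if $h_i=h$ for all $i\in I$ and $A_I=(A_i)_{i\in I}$ is surjective. The empty set is free. For free $I$, put $C_I=\bigcap_{i\in I}C_i$, and identify $\mathbb R^d$ with $(\mathbb R^h)^I\times\ker A_I$ using $A_I$ and orthogonal projection.

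Call a set *thin* if it is a finite union of sets $A^{-1}(Y)$, where $A:\mathbb R^d\to\mathbb R^\rho$ is a linear surjection, $Y$ is compact and semialgebraic of codimension $a$, and

$$\rho<ha.\tag{9}$$

**Lemma 6.** *There is a thin set $\Sigma\ni0$ such that every $x\in K\setminus\Sigma$ has a free set $I$ with $\#I\le\mu$ and the following properties. Each $A_ix$, $i\in I$, is an extreme point of $K_i$. For all small $\eta>0$ and every $j$,*

$$x+\eta B\subset C_j,\quad\text{or}\quad\big[\ker A_I\subset\ker A_j\ \text{ and }\ (x+\eta B)\cap C_I\subset C_j\big].\tag{10}$$

*Proof of Lemma 6:* Put into $\Sigma$ the origin and the following sets.

1. If $h_j<h$, include $\partial C_j$. It satisfies (9) with $a=1$.
2. If $h_j=h$, apply Lemma 5 to the quadratic shadow $K_j$. Outside its positively curved patches, $\partial K_j$ is covered by a compact semialgebraic set of codimension at least two and by boundaries of cylinders of rank less than $h$. Include their preimages under $A_j$.
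3. Suppose $I$ is free and $h_j=h$, but $I\cup\{j\}$ is not free. Let $M_I=\bigcap_{i\in I}\partial C_i$, which has codimension $\#I$. Include the relative boundary of the closed subset $M_I\cap\partial C_j$ of $M_I$. It has codimension at least $\#I+1$ by (F3). It is invariant under $\ker A_{I\cup\{j\}}$, whose codimension is less than $h(\#I+1)$. So (9) holds.

Let $x\in K\setminus\Sigma$ and $T=\{j:x\in\partial C_j\}$. For $j\in T$, items 1 and 2 show that $h_j=h$ and that $\partial K_j$ is positively curved at $A_jx$. Let $I$ be a maximal free subset of $T$. Then (10) is clear for $j\in I$ and for $j\notin T$.

For $j\in T\setminus I$, item 3 shows that a neighborhood of $x$ in $M_I$ lies in $\partial C_j$. A small cap of $K_i$ at $A_ix$ is the hull of its part on $\partial K_i$. So the hull of this neighborhood contains a neighborhood of $x$ in $C_I$, and $C_I\subset C_j$ near $x$. In particular $x\pm\omega\in C_j$ for small $\omega\in\ker A_I$. Since $A_jx$ is extreme, $A_j\omega=0$. This proves (10).

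Thus $K=C_I$ near $x$. If $I$ is nonempty, this is a $(\kappa,\#I)$-ridge, so $\#I\le\mu$. ∎

For $\theta=\frac12,\frac14,\dots$, define the shell

$$X_\theta=\{x\in K:\theta\le\operatorname{dist}(x,\Sigma)\le2\theta\}.$$

The shells cover $K$ except for the null set $K\cap\Sigma$.

**Lemma 7.** *$X_\theta$ is covered by finitely many boxes $R$, with side lengths between $2\theta$ and $C$, such that $\sum|R|^p\le C\theta^{1/(\kappa+2)}$.*

*Proof of Lemma 7:* It suffices to treat one piece $A^{-1}(Y)$ of $\Sigma$, with $A$ an orthogonal projection. Let $k=\rho-a$ be the dimension of $Y$. Cut the charts of (F4) into $O(\theta^{-k/2})$ cubes of side at most $\sqrt\theta$.

By Taylor's theorem, the image of each cube lies within $C\theta$ of a flat $k$-dimensional cube of side $C\sqrt\theta$. The corresponding points of $X_\theta$ lie in a box with $k$ sides $C\sqrt\theta$, $a$ sides $C\theta$, and $d-\rho$ bounded sides. Hence

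$$\sum|R|^p\le C\theta^{-k/2+p(k/2+a)}=C\theta^{(\kappa a-k)/(\kappa+2)}.$$

By (9), the integer $\kappa a-k$ is positive. ∎

### B. An Integral Estimate

For a convex body $D$ and $x\in D$, define

$$N_D(x)=(D-x)\cap(x-D),\qquad D[\eta]=\{x\in D:x+\eta(x-D)\subset D\}.$$

The set $x+N_D(x)$ is the Macbeath region of $x$. Packing arguments with these regions go back to [13], [14]. We need their standard stability property: if $0<\epsilon<1$ and $y=x+\epsilon u$ with $u\in N_D(x)$, then

$$(1-\epsilon)N_D(x)\subset N_D(y)\subset(1+\epsilon)N_D(x).\tag{11}$$

The first inclusion is convexity. For the second, let $v\in N_D(y)$. Then $x\pm v/(1+\epsilon)$ is a convex combination of $y\pm v$ and $x-u$.

**Lemma 8.** *Let the convex body $D\subset\mathbb R^k$ be an intersection of $m$ cylinders of rank at most $h$. For $0<\eta\le\frac12$,*

$$\int_{D[\eta]}|N_D(y)|^{p-1}\,dy\le C|D|^p\log^k(1/\eta),$$

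*where $C$ depends only on $k,m,h$.*

*Proof of Lemma 8:* At a point of a simplex $\Delta$ with barycentric coordinates $\lambda_0,\dots,\lambda_k$, we have $|N_\Delta|\ge c|\Delta|\prod_i\lambda_i$. To see this, vary each of the $k$ smallest coordinates by at most $\lambda_i/k$. Since $0<p<1$, the integral of $|N_D|^{p-1}$ over a simplex $\Delta\subset D$ is at most $C|\Delta|^p$. It therefore suffices to cover $D[\eta]$ by simplices $\Delta\subset D$ with

$$\sum|\Delta|^p\le C|D|^p\log^k(1/\eta).\tag{12}$$

We use induction on $k$, for all $m$ at once. The case $k=1$ is trivial. By (F1), assume $B\subset D\subset kB$. Since $D[\eta]\subset(1+\eta)^{-1}D$, it is enough to cover the layers

$$(1-2\delta)D\setminus(1-4\delta)D$$

for the $O(\log(1/\eta))$ dyadic values $\eta/8<\delta\le1/4$. The closed simplices covering the first layer also cover the origin.

Apply (F2) to the orthogonal projection of $D$ along each cylinder, intersect the resulting sets, and scale by $1-2\delta$. This gives a polytope $\mathcal P$ with $O(\delta^{-\kappa/2})$ facets and

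$$(1-2\delta)D\subset\mathcal P\subset(1-\delta)D.$$

The layer is covered by the frusta $[1-4\delta,1]\cdot F$ over the facets $F$ of $\mathcal P$.

By (F1), enclose $F$ in a parallelepiped $R_F$ of its hyperplane with $|R_F|\le C|F|$, and put $D_F=D\cap2R_F$. This is an intersection of at most $m+k$ cylinders of rank at most $h$. Moreover $F\subset D_F[\delta/(2k)]$, because $F+\delta B\subset D$ and $R_F\subset(2R_F)[1/3]$.

By induction, $F$ is covered by simplices $\Delta'\subset D_F$ with $\sum|\Delta'|^p\le C|F|^p\log^{k-1}(1/\delta)$. Each frustum $[1-4\delta,1]\cdot\Delta'$ lies in $D$, has volume at most $C\delta|\Delta'|$, and is a union of at most $k$ simplices. The surface area $\sum_F|F|$ is bounded, so Hölder's inequality and (8) give

$$\delta^p\sum_F|F|^p\le C\delta^{p-(1-p)\kappa/2}=C.$$

Each layer thus contributes $O(\log^{k-1}(1/\eta))$, which proves (12). ∎

### C. Covering by Cells

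**Lemma 9.** *For each box $R$ of Lemma 7, the set $X_\theta\cap R$ is covered by finitely many $(\kappa,\mu)$-cells $Q\subset K$ with*

$$\sum|Q|^p\le C|R|^p\log^d(1/\theta),$$

*where $C$ does not depend on $R$ or $\theta$.*

*Proof of Lemma 9:* We proceed in three steps.

*1) A uniform scale.* For $x\in K$, a free set $I$ and $\tau>0$, put

$$Z=\prod_{i\in I}N_{(1+\tau)K_i}(A_ix).$$

Call $\tau$ *valid* for $\theta$ if every $x\in K$ with $\operatorname{dist}(x,\Sigma)\ge\theta$ has a free set $I$ with $\#I\le\mu$ and a radius $\eta\in[\tau,\theta]$ that satisfy (10) and

$$Z\times\{0\}\subset\tfrac\eta2B.\tag{13}$$

Validity persists when $\tau$ decreases.

Some $\tau$ is valid for each $\theta>0$. Indeed, fix one such point $x_0$, take $I$ from Lemma 6, and choose $\eta\le\theta$ so that (10) holds at $x_0$ with radius $2\eta$. It then holds near $x_0$ with radius $\eta$. Because each $A_ix_0$ is extreme, $Z$ shrinks to $\{0\}$ as $(x,\tau)\to(x_0,0)$. So (13) holds near $x_0$ for small $\tau$, and compactness gives a common $\tau$.

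The supremum of the valid $\tau\le1$ is a positive semialgebraic function of $\theta$. By (F3), there is $L$ such that $\tau=\theta^L$ is valid for all dyadic $\theta\le\frac12$. We use this $\tau$.

*2) A cell at each point.* Choose $I$ and $\eta$ for each $x\in X_\theta\cap R$, and let $J=\{j:x+\eta B\subset C_j\}$. There are boundedly many pairs $(I,J)$, so it suffices to cover the set $X$ of points with a given pair. Put

$$G=2R\cap\bigcap_{j\in J}C_j,\qquad D=G\cap(1+\tau)C_I.$$

Let $x\in X$ and $W=N_G(x)\cap\ker A_I$. Since $\eta\le\theta$, we have $\eta B\subset N_G(x)$. Then (13) gives $Z\times\{0\}\subset\frac12N_G(x)$. As $N_D(x)=(Z\times\ker A_I)\cap N_G(x)$, it follows that

$$Z\times\tfrac12W\subset N_D(x)\subset Z\times\tfrac32W.\tag{14}$$

By (F1), choose a parallelepiped with $\frac1{2d}W\subset\Pi\subset\frac12W$, and define

$$Q_x=C_I\cap\big(x+(Z\times\Pi)\big).$$

This is a product of $\#I$ convex bodies in $\mathbb R^h$ and a translate of $\Pi$, so it is a cell.

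By (14), $Q_x\subset G$. Now let $j\notin J$ and $x+(\zeta,\omega)\in Q_x$. By (13), the point $x+(\zeta,0)$ lies in $(x+\eta B)\cap C_I$. The second alternative of (10) then gives $x+(\zeta,\omega)\in C_j$. Hence $Q_x\subset K$. Also, (14) gives

$$|Q_x|\le|N_D(x)|,\qquad K\cap\Big(x+\tfrac1{3d}N_D(x)\Big)\subset Q_x.\tag{15}$$

*3) Packing.* Let $\epsilon=1/(9d)$. Choose a maximal family of points $x_l\in X$ for which the sets $O_l=x_l+\epsilon N_D(x_l)$ are disjoint. We have $N_D(x)\supset c\tau B$ on $X$, because $\eta\ge\tau$ and $0\in\operatorname{int}K$. So the family is finite.

For any $x\in X$, the set $x+\epsilon N_D(x)$ meets some $O_l$. By (11), $N_D(x)\subset2N_D(x_l)$, and thus $x\in x_l+3\epsilon N_D(x_l)$. By (15), the cells $Q_{x_l}$ cover $X$.

For $y\in O_l$, (11) gives $c\tau B\subset N_D(y)\subset2N_D(x_l)$. Since $D$ has bounded diameter, $O_l\subset D[c\tau]$. Lemma 8 now yields

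$$\sum_l|Q_{x_l}|^p\le C\sum_l\int_{O_l}|N_D(y)|^{p-1}\,dy\le C|D|^p\log^d\frac1{c\tau}.$$

The claim follows from $D\subset2R$ and $\tau=\theta^L$. ∎

### D. Allocation of Vertices

*Proof of Theorem 1:* The type exists by Lemma 5, and Lemma 2 gives the lower bound. By Lemmas 7 and 9, countably many cells $Q\subset K$ cover $K$ up to a null set, with

$$S:=\sum_Q|Q|^p\le C\sum_{\theta=1/2,\,1/4,\dots}\theta^{1/(\kappa+2)}\log^d(1/\theta)<\infty.$$

Give the cell $Q$ a budget of $n_Q=\lfloor n|Q|^p/S\rfloor$ vertices, place them by Lemma 3, and take the hull of all of them. This polytope lies in $K$ and has at most $n$ vertices. Since $1-2p/\kappa=p$, the volume it misses is at most

$$C\log^{\mu-1}(n+2)\sum_Q|Q|\Big(\frac{n|Q|^p}{S}\Big)^{-2/\kappa}=C\,S^{1+2/\kappa}\,n^{-2/\kappa}\log^{\mu-1}(n+2).$$

This is the upper bound in (6). ∎
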